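# The Price of Parameter Independence in Control Refinement via Sub-Simulation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-simulation relation ties one abstract model to a family of stochastic systems. Refining a controller through it requires a state mapping that does not depend on the unknown parameter. We determine what this requirement costs. Suppose that a finite abstraction is coupled to each member of the family with probability $1-\delta$ per step, over a shared relation and interface. If the family has at most $k$ members, or if every abstract transition has at most $k$ successors, then one state mapping attains probability $2(1-\delta)/(1+\sqrt{k+1})$ for all members. The same per-step bound holds for an arbitrary family when one controller must meet $k$ co-safe specifications. In all three cases, the factor $2/(1+\sqrt{k+1})$ is optimal when $k+1$ is a perfect square, and within $k^{-3/2}/2$ of optimal for every $k\ge2$. We also characterize the relations with a finite abstraction for which nothing is ever lost. Finally, for a stable isotropic linear Gaussian system with an unknown offset, we find the optimal trade-off between output deviation and probability deviation in the limit of high dimension.

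## I. Introduction

Controllers for safety-critical stochastic systems are often designed on a simple abstraction and then transferred to the real system. The transfer is justified by a coupling that keeps the two systems in a relation with probability at least $1-\delta$ per step [3], [4]. When the model is known, the coupling also supplies the implementation. The controller observes the next concrete state and samples the next abstract state from the conditional law of the coupling. This conditional law is the *state mapping*.

For a model $\mathbf M(\theta)$ learned from data, the conditional law generally depends on the unknown $\theta$. Schön, van Huijgevoort, Haesaert and Soudjani [1], [2] address this with sub-simulation relations, in which the couplings may depend on $\theta$ provided that one state mapping dominates them all. They prove that a valid state mapping exists for each fixed $\theta$ [1, Thm. 2], and they construct a parameter-independent one for the identity relation under additive Gaussian noise [1, Thm. 5]. These two results suggest the following question.

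> **Problem 1:** An abstraction is in an $(\varepsilon,\delta)$-sub-simulation relation with every model of a family, through the same relation and interface. Which guarantee can be retained by a single state mapping?

The guarantee can drop substantially. Three models that simulate an abstraction exactly can force a deviation of $1/3$, and eight models can force $1/2$. For finite abstractions, these values are the worst possible. In general, set

$$\kappa:=\sqrt{k+1},\qquad \beta_k:=\frac{2}{\kappa+1},\qquad \gamma:=\frac{\kappa}{\kappa+1}. \tag{1}$$

Our contributions are as follows, where (a)–(c) concern finite abstractions.

(a) The fraction $\beta_k$ of the coupled probability can be retained when $k$ bounds the number of abstract successors, of models, or of specifications (Theorems 1–3). In the first case the mapping is explicit: it selects a related successor with probability proportional to the power $\gamma$ of its abstract probability.

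(b) The factor $\beta_k$ is optimal when $k+1$ is a perfect square, and optimal up to $k^{-3/2}/2$ for all $k\ge2$. The obstruction applies to every controller, including randomized controllers with memory (Theorem 4).

(c) A relation never causes a loss if and only if the sets of abstract states related to any two concrete states are equal or disjoint (Theorem 5).

(d) For an isotropic linear Gaussian system of dimension $n$ with an unknown offset, we compute the limit of the optimal $(\varepsilon,\delta)$ curve as $n\to\infty$. The identity refinement of [1] is asymptotically optimal whenever $\varepsilon=o(\sqrt n)$, although a known parameter allows $\delta=0$ with bounded $\varepsilon$ (Theorem 6).

### A. Paper structure

Sec. II fixes the definitions and states the problem. Sec. III constructs the refinements, and Sec. IV establishes their limits. Sec. V treats the Gaussian system, and Sec. VI concludes.

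### B. Related work

Control refinement for a known model is developed in [3], [4]. For uncertain models, probabilistic alternating simulations [5], [6] let the coupling depend on an adversary's choice. The refinement in [6] is given for single-valued relations, where the concrete state determines the abstract state. Mertens, Quatmann and Katoen [7] separate simulations whose relation depends on the parameter from those with one relation for all parameters. We start from a shared relation and quantify the further cost of a shared state mapping. To our knowledge, this cost has not been determined before. For one specification, a value function can guide the refinement instead, as noted in [1, Sec. IV-B]. Theorems 3 and 4 show how far that idea extends to several specifications.

A single refinement step resembles simultaneous optimal transport [8] and group-blind transport [9], in which one kernel acts on several measures. Our minimax arguments follow the comparison of statistical experiments [13]. The closest quantitative precedents come from economics. Dobzinski, Nisan and Oren [10] find a square-root gap for bipartite matching without interaction. Our lower bound shares their idea of hiding the useful neighbor among indistinguishable ones. Bertsimas, Farias and Trichakis [12] obtain the factor $(2\sqrt k-1)/k$ for the efficiency of the Nash bargaining solution [11] among $k$ players. We use the first-order condition of that solution in Lemma 3. The exponent $\gamma$ is what allows us to obtain a sharp guarantee for every model separately.

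## II. Preliminaries and Problem Statement

### A. Preliminaries

All spaces are Polish, and all sets and kernels are Borel. We write $p(g):=\int g\,dp$ and $[k]:=\{1,\dots,k\}$. The standard normal distribution function is $\Phi$. For a relation $\mathcal R\subset\hat{\mathbb X}\times\mathbb X$, the *neighborhood* of $x$ is $N(x):=\{\hat x:(\hat x,x)\in\mathcal R\}$.

**Definition 1 (Sub-probability coupling [1, Def. 5]):** *Probability measures $\hat p$ on $\hat{\mathbb X}$ and $p$ on $\mathbb X$ are $\delta$-coupled over $\mathcal R$ if some measure $v$ concentrated on $\mathcal R$ has marginals at most $\hat p$ and $p$, and mass at least $1-\delta$. We call $v$ a sub-probability coupling.*

### B. Common and uniform sub-simulation relations

Consider general Markov decision processes (gMDPs)

$$\mathbf M(\theta)=(\mathbb X,x_0,\mathbb U,\mathbf t(\theta),h,\mathbb Y),\quad\theta\in\Theta,\qquad \widehat{\mathbf M}=(\hat{\mathbb X},\hat x_0,\hat{\mathbb U},\hat{\mathbf t},\hat h,\mathbb Y).$$

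The entries are the state space, initial state, input space, transition kernel, output map and output space. The output space has a metric $\mathbf d_{\mathbb Y}$. Write $z:=(\hat x,x,\hat u)$. An *interface* is a kernel $\mathbf i(du|z)$, and a *state mapping* is a kernel $\mathbf s(d\hat x^+|z,x^+)$. Neither depends on $\theta$. The laws of the next states are

$$\hat p_z:=\hat{\mathbf t}(\cdot|\hat x,\hat u),\qquad p_{z,\theta}:=\int\mathbf t(\cdot|x,u;\theta)\,\mathbf i(du|z).$$

**Definition 2 (Common and uniform SSR):** *The pair $(\mathcal R,\mathbf i)$ is a common $(\varepsilon,\delta)$-sub-simulation relation (SSR) if*

- *(a) $(\hat x_0,x_0)\in\mathcal R$;*
- *(b) for each $\theta$ there is a kernel $v(\cdot|z;\theta)$ that $\delta$-couples $\hat p_z$ and $p_{z,\theta}$ over $\mathcal R$ whenever $(\hat x,x)\in\mathcal R$;*
- *(c) $\mathbf d_{\mathbb Y}(\hat h(\hat x),h(x))\le\varepsilon$ on $\mathcal R$.*

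*The SSR is uniform if the couplings in (b) can be chosen so that, for one state mapping $\mathbf s$ and all $\theta$,*

$$v(d\hat x^+\times dx^+|z;\theta)\le\mathbf s(d\hat x^+|z,x^+)\,p_{z,\theta}(dx^+).$$

Thus a common SSR satisfies [1, Def. 6] for every $\theta$. It is uniform when one state mapping is a valid control refinement [1, Def. 7] for every $\theta$.

### C. Problem statement

We divide Problem 1 into two parts.

> **Problem 1.1:** Given a common $(\varepsilon,\delta)$-SSR, construct a parameter-independent refinement whose probability deviation is as small as possible.

> **Problem 1.2:** Determine how much deviation is unavoidable, even if the relation and the interface may be redesigned.

**Remark 1 (Assumptions):** In Secs. III and IV, the sets $\hat{\mathbb X}$ and $\hat{\mathbb U}$ are finite. The concrete spaces and transition kernels are arbitrary.

## III. Parameter-Independent Control Refinement

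### A. Matched mass and a key inequality

We first consider one transition and omit $z$. Given $\hat p$, $\mathcal R$, a kernel $\mathbf s$ and a concrete law $p$, define

$$\nu_{\mathbf s,p}(S):=\int\mathbf s(S\cap N(x)|x)\,p(dx).$$

The *matched mass* $\mathsf m(\mathbf s,p)$ is the largest mass of a sub-probability coupling dominated by $\mathbf s(d\hat x|x)p(dx)$.

**Lemma 1 (Matched mass):** *For arbitrary Polish spaces,*

$$\mathsf m(\mathbf s,p)=\min_{T\subset\hat{\mathbb X}}\big[\hat p(T)+\nu_{\mathbf s,p}(\hat{\mathbb X}\setminus T)\big].$$

*Proof:* A dominated coupling puts mass at most $\hat p(T)$ on $T\times\mathbb X$ and at most $\nu_{\mathbf s,p}(\hat{\mathbb X}\setminus T)$ elsewhere. Conversely, let $\hat f$ and $f$ be densities of $\hat p$ and $\nu_{\mathbf s,p}$ with respect to their sum. The measure

$$\min\{1,\hat f(\hat x)/f(\hat x)\}\,\mathbf 1_{\mathcal R}(\hat x,x)\,\mathbf s(d\hat x|x)\,p(dx)$$

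is a dominated coupling. Its first marginal has density $\min\{\hat f,f\}$, so it attains the bound for $T=\{\hat f<f\}$. ∎

On Polish spaces these densities can be chosen jointly measurable in $z$. Hence, given conditions (a) and (c), an SSR is uniform with deviation $\delta'$ exactly when one state mapping has matched mass at least $1-\delta'$ for all related pairs, inputs and parameters.

All three guarantees below rest on one inequality.

**Lemma 2 (Key inequality):** *Let $i$ range over at most $k$ indices, and let $a_i>0$, $b_i\in[0,a_i]$ and $g_i\in[0,1]$. With $A:=\sum_i(1-g_i)a_i^\gamma$,*

$$\sum_i(1-g_i)a_i+\sum_ig_ib_i\frac{a_i^\gamma}{a_i^\gamma+A}\ \ge\ \beta_k\sum_ib_i. \tag{2}$$

*Proof:* Put $P:=\sum_i(1-g_i)a_i$ and $Q:=\sum_ig_ib_i$, so that $\sum_ib_i\le P+Q$. If $P=0$ or $Q=0$, the left side of (2) equals $P+Q$, and we are done. Otherwise, since $b_i\le a_i$, the left side is at least $P+Q-D$, where

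$$D:=\sum_ig_i\frac{b_iA}{A+b_i^\gamma}.$$

It suffices to show that $(P+Q)/D\ge1/(1-\beta_k)=(\kappa+1)/(\kappa-1)$.

Let $l:=\sum_i(1-g_i)$ and $l':=\sum_ig_i$. Both are positive, and $l+l'\le k$. The function $t\mapsto t/(A+t^\gamma)$ is concave, because its derivative

$$\frac{1-\gamma}{A+t^\gamma}+\frac{\gamma A}{(A+t^\gamma)^2}$$

decreases. Two applications of Jensen's inequality give

$$D\le\frac{QA}{A+(Q/l')^\gamma},\qquad A\le l\,(P/l)^\gamma.$$

Therefore

$$\frac{P+Q}{D}\ge(1+u)(1+w),\qquad u:=\frac PQ,\quad w:=\frac{(Q/l')^\gamma}{l\,(P/l)^\gamma}.$$

Here $u^\gamma w=1/(l^{1-\gamma}\,l'^{\,\gamma})$. Under $l+l'\le\kappa^2-1$, the denominator is largest at $l=\kappa-1$ and $l'=\kappa(\kappa-1)$, where it equals $(\kappa-1)\kappa^\gamma$. Thus

$$(\kappa u)^\gamma(\kappa-1)w\ge1. \tag{3}$$

The weighted arithmetic–geometric mean inequality yields

$$1+u\ge\frac{\kappa+1}{\kappa}(\kappa u)^{1/(\kappa+1)},\qquad 1+w\ge\frac{\kappa}{\kappa-1}\big((\kappa-1)w\big)^{1/\kappa}.$$

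Multiply these bounds, use $1/(\kappa+1)=\gamma/\kappa$, and apply (3). ∎

### B. Abstractions with few successors

**Theorem 1 (Explicit state mapping):** *Let $(\mathcal R,\mathbf i)$ be a common $(\varepsilon,\delta)$-SSR with a finite abstraction and an arbitrary set $\Theta$. Suppose that every $\hat p_z$ is supported on at most $k$ states. Then $(\mathcal R,\mathbf i)$ is a uniform $(\varepsilon,\delta')$-SSR with*

$$1-\delta'=\beta_k(1-\delta). \tag{4}$$

*A suitable state mapping is*

$$\mathbf s(\hat x^+|z,x^+)\ \propto\ \hat p_z(\hat x^+)^\gamma\,\mathbf 1_{N(x^+)}(\hat x^+), \tag{5}$$

*with a fixed default state when all these weights vanish.*

*Proof:* Fix $z$, $\theta$ and $T\subset\hat{\mathbb X}$. Let $v$ be the coupling of $\hat p=\hat p_z$ and $p=p_{z,\theta}$ from Definition 2(b), and let $b$ be its first marginal. Put $A:=\sum_{\hat x^+\in T}\hat p(\hat x^+)^\gamma$. If $\hat x^+\in N(x^+)\setminus T$ and $\hat p(\hat x^+)>0$, then

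$$\mathbf s\big(N(x^+)\setminus T\,\big|\,z,x^+\big)\ge\frac{\hat p(\hat x^+)^\gamma}{\hat p(\hat x^+)^\gamma+A}.$$

Integrating against $v$, whose second marginal is at most $p$, gives

$$\hat p(T)+\nu_{\mathbf s,p}(\hat{\mathbb X}\setminus T)\ \ge\ \hat p(T)+\sum_{\hat x^+\in\operatorname{supp}\hat p\setminus T}b(\hat x^+)\frac{\hat p(\hat x^+)^\gamma}{\hat p(\hat x^+)^\gamma+A}.$$

Apply Lemma 2 on the support of $\hat p$, with $a=\hat p$ and $g=1-\mathbf 1_T$. The right side is at least $\beta_k(1-\delta)$. Lemma 1 completes the proof. ∎

**Remark 2 (The exponent):** The mapping (5) uses no information about the concrete transition laws. Its exponent cannot simply be replaced by one. Take $\hat p=p=(0.4,0.3,0.3)$ with neighborhoods $\{1\},\{1,2\},\{1,3\}$. Conditioning $\hat p$ on the neighborhood gives matched mass $23/35$, which is below $\beta_3=2/3$.

### C. Families with few models

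A *rule* $\sigma$ assigns to each nonempty $N\subset\hat{\mathbb X}$ a distribution $\sigma_N$ on $N$. It defines the kernel $x\mapsto\sigma_{N(x)}$, with a default state when $N(x)=\emptyset$. Rules form a compact polytope, and $\nu_{\sigma,p}$ is affine in each of $\sigma$ and $p$.

**Lemma 3 (Weighted guarantee):** *Let $p_1,\dots,p_k$ be $\delta$-coupled with $\hat p$ over $\mathcal R$. For every probability vector $\pi$ and all functions $g_1,\dots,g_k:\hat{\mathbb X}\to[0,1]$, some rule satisfies*

$$\sum_i\pi_i\big[\hat p(1-g_i)+\nu_{\sigma,p_i}(g_i)\big]\ge\beta_k(1-\delta). \tag{6}$$

*Proof:* Discard the indices with $\pi_i=0$. For a nonempty $N$, let $I$ be the set of indices for which $g_i$ is not identically zero on $N$. Choose $\sigma_N$ to maximize

$$\sum_{i\in I}\pi_i^\gamma\log\sigma_N(g_i).$$

A maximizer exists and has $\sigma_N(g_i)>0$ for $i\in I$. Differentiating toward the point mass at $\hat x\in N$ gives

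$$\sum_{j\in I}\pi_j^\gamma\frac{g_j(\hat x)}{\sigma_N(g_j)}\le\sum_{j\in I}\pi_j^\gamma.$$

Fix $i\in I$ and use $\sigma_N(g_j)\le1$ for $j\ne i$. With $A(\hat x):=\sum_j(1-g_j(\hat x))\pi_j^\gamma$, we obtain

$$\sigma_N(g_i)\ge g_i(\hat x)\frac{\pi_i^\gamma}{\pi_i^\gamma+A(\hat x)},\qquad\hat x\in N. \tag{7}$$

This also holds for $i\notin I$, since the right side is then zero.

Let $v_i$ be a coupling of $\hat p$ and $p_i$ of mass at least $1-\delta$. On the support of $\hat p$, put $b_i(\hat x):=\pi_i\,v_i(\{\hat x\}\times\mathbb X)/\hat p(\hat x)\le\pi_i$. Integrating (7) against $v_i$ shows that the left side of (6) is at least

$$\sum_{\hat x}\hat p(\hat x)\left[\sum_i(1-g_i(\hat x))\pi_i+\sum_ig_i(\hat x)b_i(\hat x)\frac{\pi_i^\gamma}{\pi_i^\gamma+A(\hat x)}\right].$$

By Lemma 2 with $a=\pi$, this is at least $\beta_k\sum_i\pi_iv_i(\mathcal R)\ge\beta_k(1-\delta)$. ∎

**Theorem 2 (Finite families):** *Let $(\mathcal R,\mathbf i)$ be a common $(\varepsilon,\delta)$-SSR with a finite abstraction of any size, and let $|\Theta|\le k$. Then it is a uniform $(\varepsilon,\delta')$-SSR with $\delta'$ given by (4).*

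*Proof:* Fix $z$ with $(\hat x,x)\in\mathcal R$. Consider the zero-sum game in which the maximizer chooses a rule $\sigma$, the minimizer chooses a pair $(\theta,T)$, and the payoff is

$$\hat p_z(T)+\nu_{\sigma,p_{z,\theta}}(\hat{\mathbb X}\setminus T).$$

For a mixed strategy of the minimizer, let $\pi$ be the law of $\theta$, and set $g_\theta(\hat x^+):=\mathbb P(\hat x^+\notin T\mid\theta)$. The expected payoff is the left side of (6). By Lemma 3 and the minimax theorem, one rule secures $\beta_k(1-\delta)$ against every $(\theta,T)$. Lemma 1 turns this into the required bound on the matched mass.

The worst-case payoff is Borel in $z$ and continuous on the compact set of rules. A maximizer can therefore be selected as a Borel function of $z$ [14, Thm. 18.19]. ∎

Since $\mathsf m(\mathbf s,p)$ is concave in $p$, the same state mapping covers all convex combinations of the $k$ transition kernels.

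### D. Temporal logic control with several specifications

We now let $\Theta$ be arbitrary and adapt the refinement to $k$ syntactically co-safe specifications $\psi_1,\dots,\psi_k$. Consider the product of their deterministic finite automata. It has initial location $q_0$, and $\psi_j$ is satisfied once a set $F_j$ of locations is reached. Let $\tau_\varepsilon(q,\hat x^+)$ be the set of locations reached from $q$ by reading the label of an output within distance $\varepsilon$ of $\hat h(\hat x^+)$.

Fix an abstract policy $\mu(\hat u|\hat x,q)$. Set $\delta_k(\hat x,\hat u):=\delta$ if $\hat{\mathbf t}(\cdot|\hat x,\hat u)$ is a point mass, and $\delta_k(\hat x,\hat u):=1-\beta_k(1-\delta)$ otherwise. With this penalty, the robust recursion of [4] starts from $V_{j,0}=0$ and reads

$$W_{j,l}(\hat x^+,q):=\min_{q^+\in\tau_\varepsilon(q,\hat x^+)}\max\{\mathbf 1_{F_j}(q^+),V_{j,l}(\hat x^+,q^+)\},$$

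$$V_{j,l+1}(\hat x,q):=\max\Big\{0,\ \sum_{\hat u}\mu(\hat u|\hat x,q)\Big[\sum_{\hat x^+}\hat{\mathbf t}(\hat x^+|\hat x,\hat u)W_{j,l}(\hat x^+,q)-\delta_k(\hat x,\hat u)\Big]\Big\}.$$

**Theorem 3 (Several specifications):** *Given a common $(\varepsilon,\delta)$-SSR with a finite abstraction and a horizon $H$, there is a controller $\mathbf C$, independent of $\theta$, such that*

$$\mathbb P(\mathbf C\times\mathbf M(\theta)\vDash\psi_j)\ge W_{j,H}(\hat x_0,q_0)\qquad\text{for all }j\in[k]\text{ and }\theta\in\Theta.$$

*Proof:* Fix $(\hat x,q,\hat u,l)$. Write $\hat p=\hat{\mathbf t}(\cdot|\hat x,\hat u)$ and $g_j=W_{j,l}(\cdot,q)$. Let $\mathcal C$ be the convex set of all laws that are $\delta$-coupled with $\hat p$ over $\mathcal R$. We claim that one rule satisfies

$$\nu_{\sigma,p}(g_j)\ge\hat p(g_j)-\delta_k(\hat x,\hat u)\qquad\text{for all }j\in[k],\ p\in\mathcal C. \tag{8}$$

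If $\hat p$ is a point mass, select its atom whenever the atom lies in the neighborhood. Otherwise, compactness of the set of rules reduces (8) to finitely many pairs $(j,p)$. In a convex combination of these constraints, the terms with the same $j$ merge into one law $p_j\in\mathcal C$. Lemma 3 shows that some rule satisfies the combined constraint. The minimax theorem then gives (8).

The controller stores $\hat x$, the true automaton location $q$, and the number $l+1$ of remaining steps. It draws $\hat u$ from $\mu$, applies the interface, and observes $x^+$. It then draws $\hat x^+\in N(x^+)$ using the rule in (8). If $N(x^+)$ is empty or the horizon has elapsed, it continues arbitrarily.

We show by induction that, from a related pair with $l$ steps remaining, $F_j$ is reached within those steps with probability at least $V_{j,l}(\hat x,q)$. This is clear for $l=0$. With $l+1$ steps remaining, related successors put the true next location in $\tau_\varepsilon(q,\hat x^+)$. Their conditional probability of success is therefore at least $W_{j,l}(\hat x^+,q)$. Since $p_{z,\theta}\in\mathcal C$, averaging (8) over $\hat u$ gives the bound $V_{j,l+1}(\hat x,q)$. Finally, the location reached after reading $h(x_0)$ lies in $\tau_\varepsilon(q_0,\hat x_0)$. ∎

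## IV. Limits of Parameter-Independent Refinement

### A. Optimality of the factor

For $k\ge2$, define

$$\bar\beta_k:=\min_{l\in[k-1]}\left[\frac lk+\frac{1-l/k}{l+1}\right]=\beta_k+\min_{l\in[k-1]}\frac{(\kappa-l-1)^2}{k(l+1)}. \tag{9}$$

Taking $l+1$ nearest to $\kappa$ gives $0\le\bar\beta_k-\beta_k\le k^{-3/2}/2$. If $k+1$ is a perfect square, then $\bar\beta_k=\beta_k$.

**Theorem 4 (Unavoidable loss):** *Let $k\ge2$ and $\delta\in[0,1)$. There are two families of finite gMDPs with the discrete output metric, each in a common $(0,\delta)$-SSR with a finite abstraction without inputs. The first family has $k$ members. In the second, each abstract transition has at most $k$ successors if $\delta=0$, and at most $k+1$ otherwise. Both have the following properties.*

- *(a) Every uniform $(\varepsilon',\delta')$-SSR with $\varepsilon'<1$, over any relation and interface, has $1-\delta'\le\bar\beta_k(1-\delta)$.*
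- *(b) There are reachability specifications $\psi_\theta$, $\theta\in\Theta$, such that every randomized, history-dependent controller $\mathbf C$ that is independent of $\theta$ satisfies, for some $\theta$,*

$$\mathbb P(\widehat{\mathbf M}\vDash\psi_\theta)-\mathbb P(\mathbf C\times\mathbf M(\theta)\vDash\psi_\theta)\ge1-\bar\beta_k(1-\delta).$$

*Proof:* Let $l$ attain the minimum in (9). In the first family, the parameters are the elements of $[k]$, and the *outcomes* are the $l$-element subsets of $[k]$. In the second family, these roles are exchanged. In either case, a parameter–outcome pair $(\theta,o)$ consists of an element $i$ and an $l$-element set $L$. Call the pair *open* if $i\notin L$. For each $\theta$, a fraction $1-l/k$ of the outcomes is open. A parameter or outcome is *compatible* with an $(l+1)$-element set $J$ if it is an element or subset of $J$, as appropriate.

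*Construction:* With probability $\delta$, the abstraction moves from $\hat x_0$ to a sink $*$. Otherwise it moves to a uniformly random outcome $o$, and from there to a sink $e_o$.

With probability $\delta$, the model $\mathbf M(\theta)$ moves from $x_0$ to an absorbing state $\bot$. Otherwise it draws a uniformly random outcome $o$. If $(\theta,o)$ is not open, it moves to a state $o$ and then to $e_o$. If $(\theta,o)$ is open, it moves to the state $J=L\cup\{i\}$. At $J$, the input selects a compatible outcome $o'$, and the model moves to $e_{o'}$. Inputs have no effect elsewhere.

The sinks $*$ and $e_o$ have distinct outputs, and all other states share one further output. Relate the initial states, the two copies of each $o$ and each $e_o$, and each abstract $o$ to every $J$ with which it is compatible. At $(o,J)$, the interface selects $o$. Drawing the same outcome in both systems shows that this is a common $(0,\delta)$-SSR.

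*Part (b):* Let $\psi_\theta$ require reaching $*$ or a sink $e_o$ with $(\theta,o)$ open. The abstraction satisfies it with probability $1-(1-\delta)l/k$. The concrete model can satisfy it only by passing through a state $J$.

Draw $\theta$ uniformly. Given the history up to $J$, the parameter is uniform on the $l+1$ values compatible with $J$. Each compatible outcome is open for exactly one of these values. Hence every controller has average success probability

$$(1-\delta)\frac{1-l/k}{l+1}. \tag{10}$$

Some $\theta$ does no better than this average, and (9) gives (b).

*Part (a):* We may assume $\delta'<1$. By Definition 2(c), the sink $*$ is related to no concrete state, and $e_o$ can be related only to $e_o$. By Definition 2(b)–(c), an abstract state $o$ can then be related only to the concrete state $o$ or to a compatible $J$.

Let $S_\theta$ consist of $*$ and the outcomes that are open for $\theta$. At the initial pair, the argument for (10) bounds the average of $\nu_{\mathbf s,p_\theta}(S_\theta)$ by (10), for every $\mathbf s$. Apply Lemma 1 with $T=\hat{\mathbb X}\setminus S_\theta$, for which $\hat p(T)=(1-\delta)l/k$. The average matched mass is at most $\bar\beta_k(1-\delta)$. ∎

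Take $\delta=0$. Part (a) shows that the factor in Theorems 1 and 2 cannot exceed $\bar\beta_k$. The first family has $k$ specifications and only one random abstract transition, so part (b) shows the same for Theorem 3.

### B. Relations that cause no loss

Call $\mathcal R$ *lossless* if, for all $\hat p$ and $\delta$, one kernel has matched mass at least $1-\delta$ for every law that is $\delta$-coupled with $\hat p$ over $\mathcal R$.

**Theorem 5 (Lossless relations):** *Let $\hat{\mathbb X}$ be finite. A relation is lossless if and only if any two of its neighborhoods are equal or disjoint. For every other relation, there are two laws, both $0$-coupled with some $\hat p$, such that every kernel leaves mass at least $3-2\sqrt2$ unmatched for one of them.*

*Proof:* Suppose that distinct neighborhoods are disjoint. Let $\mathbf s(\cdot|x)=\hat p(\cdot\,|N(x))$ whenever $\hat p(N(x))>0$. By Lemma 1,

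$$\mathsf m(\mathbf s,p)=\sum_B\min\big\{\hat p(B),\ p(\{x:N(x)=B\})\big\},$$

where $B$ ranges over the nonempty neighborhoods. No sub-probability coupling over $\mathcal R$ has larger mass, so $\mathcal R$ is lossless.

Otherwise, there are states with $\hat x\in N(x)\cap N(x')$ and $\hat x'\in N(x)\setminus N(x')$. Put $t=\sqrt2-1$. Let $\hat p$ give masses $t$ and $1-t$ to $\hat x'$ and $\hat x$, respectively. Let $p_1$ be the point mass at $x$, and let $p_2$ give masses $t$ and $1-t$ to $x$ and $x'$. Both laws are $0$-coupled with $\hat p$.

Write $a=\mathbf s(\hat x|x)$. Lemma 1, with $T$ the complement of $\{\hat x\}$ and of $\{\hat x'\}$, respectively, gives

$$1-\mathsf m(\mathbf s,p_1)\ge1-t-a,\qquad1-\mathsf m(\mathbf s,p_2)\ge ta.$$

The larger right side is at least $t(1-t)/(1+t)=3-2\sqrt2$. ∎

## V. Case Study: A Linear Gaussian System

The loss also occurs within the model class of [1]. Fix $\lambda\in[0,1)$ and $r>0$, and consider the system without inputs

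$$\mathbf M(\theta):\quad x^+=\lambda x+\theta+w,\qquad y=x,\qquad w\sim\mathcal N(0,I_n),\quad\|\theta\|\le r. \tag{11}$$

The norm and the output metric are Euclidean, and $\widehat{\mathbf M}=\mathbf M(0)$.

Using the same noise in both systems preserves the relation $\|x-\hat x\|\le r/(1-\lambda)$. This gives a common SSR with $\varepsilon=r/(1-\lambda)$ and $\delta=0$ in every dimension. The identity construction of [1, Sec. V] gives a uniform SSR with $\varepsilon=0$ and $\delta=2\Phi(r/2)-1$. Let $\delta_n^*(\varepsilon)$ be the infimum of $\delta$ over all uniform $(\varepsilon,\delta)$-SSRs, with any relation and state mapping.

**Theorem 6 (Optimal trade-off in high dimension):** *For (11), let $n\to\infty$ and $\varepsilon_n^2/n\to E\in[0,\infty)$, with $\lambda$ and $r$ fixed. Then*

$$\delta_n^*(\varepsilon_n)\longrightarrow2\Phi\Big(\frac{cr}{2}\Big)-1,\qquad c:=\max\Big\{0,\ 1-\frac{(1-\lambda^2)E}{2}\Big\}.$$

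The proof is given in the Appendix. An output tolerance of order $o(\sqrt n)$ gives no asymptotic improvement over the identity relation. The deviation vanishes only when the tolerance reaches $(1-o(1))\sqrt{2n/(1-\lambda^2)}$. This is the typical distance between two *independent* stationary runs of the nominal model.

## VI. Discussion and Conclusions

A shared relation and interface do not ensure a shared state mapping with the same deviation. For finite abstractions, the worst-case retained fraction lies between $\beta_k$ and $\bar\beta_k$, whether $k\ge2$ counts abstract successors, models or specifications. The loss comes from neighborhoods that overlap without coinciding. The identity relation of [1] and the single-valued relations of [6] have no such overlap, so their guarantees are unaffected. For overlapping relations, such as those defined by a distance tolerance, the existence of a shared state mapping has to be checked separately.

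We have not determined the exact factor when $k+1$ is not a perfect square. We conjecture that it is $\bar\beta_k$ for all $k\ge2$. Theorem 6 is asymptotic and concerns isotropic dynamics. It does not give the optimal curve in fixed dimension or for a general system matrix.

## Appendix

### A. Proof of Theorem 6

Write $\xi:=x^+-\lambda x$, $\eta:=\hat x^+-\lambda\hat x$ and $\Delta:=x-\hat x$. Under $\mathbf M(\theta)$ we have $\xi\sim\mathcal N(\theta,I_n)$. The abstract transition prescribes the law $\hat p=\mathcal N(0,I_n)$ for $\eta$. At a fixed pair $(\hat x,x)$, a state mapping is a kernel from $\xi$ to $\eta$.

*1) Upper bound:* For $E=0$, the identity relation and the mapping $\eta=\xi$ give the stated value. Let $E>0$ and fix $c'\in(c,1)$, so that $2(1-c')<(1-\lambda^2)E$. Use the relation $\|\Delta\|\le\varepsilon_n$ and the mapping

$$\eta=c'\xi+\sqrt{1-c'^2}\,\zeta,$$

where $\zeta\sim\mathcal N(0,I_n)$ is independent of $\xi$. Then $\eta\sim\mathcal N(c'\theta,I_n)$. The total variation distance of this law from $\hat p$ is at most $2\Phi(c'r/2)-1$. Moreover,

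$$x^+-\hat x^+\sim\mathcal N\big(\lambda\Delta+(1-c')\theta,\ 2(1-c')I_n\big).$$

Its squared norm has mean at most $n[\lambda^2E+2(1-c')+o(1)]$ and variance $O(n)$. By Chebyshev's inequality, the successors are related with probability $1-o(1)$, uniformly in $\theta$ and in the related pair. Lemma 1 gives

$$\delta_n^*(\varepsilon_n)\le2\Phi(c'r/2)-1+o(1).$$

Let $c'\downarrow c$.

*2) Geometry of an arbitrary relation:* For the lower bound we may assume $c>0$. Take any uniform $(\varepsilon_n,\delta)$-SSR. All error terms below are independent of this choice. Let $d:=\sup_{\mathcal R}\|x-\hat x\|\le\varepsilon_n$, and fix a related pair with $\|\Delta\|^2\ge d^2-1$. Define

$$G:=\big\{v\in\mathbb R^n:\ \big|\|v\|^2-n\big|\le n^{3/4},\ |\langle\Delta,v\rangle|\le n^{3/4}\big\}.$$

Since $\|\Delta\|=O(\sqrt n)$, Chebyshev's inequality gives $\hat p(G)\to1$. Related successors satisfy $\|\lambda\Delta+\xi-\eta\|^2\le d^2$. If also $\xi,\eta\in G$, expanding the square gives

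$$\|\xi-\eta\|^2\le(1-\lambda^2)\varepsilon_n^2+1+4n^{3/4}.$$

Consequently,

$$\langle\xi,\eta\rangle\ge n\,(c-o(1)). \tag{12}$$

*3) Lower bound:* Fix $a\in(0,r)$. Draw $\theta\sim\mathcal N(0,(a^2/n)I_n)$, then $\xi\sim\mathcal N(\theta,I_n)$, and then $\eta$ from the state mapping. We have $\|\theta\|\to a$ in probability. Thus both $\|\theta\|\le r$ and $\xi\in G$ hold with probability $1-o(1)$.

Given $\xi$, the parameter has law $\mathcal N(b\xi,bI_n)$ with $b=a^2/(n+a^2)$. It is conditionally independent of $\eta$, because the state mapping does not use $\theta$. Hence, given $(\xi,\eta)$,

$$\langle\theta,\eta\rangle\sim\mathcal N\big(b\langle\xi,\eta\rangle,\ b\|\eta\|^2\big).$$

For related successors with $\xi,\eta\in G$, the mean is at least $a^2c-o(1)$ by (12), and the variance is $a^2+o(1)$. Put

$$S_\theta:=\{\eta\in G:\langle\theta,\eta\rangle\le a^2c/2\}.$$

Averaging over $\theta$, we obtain

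$$\mathbb E\,\nu_{\mathbf s,p_\theta}(S_\theta)\le\Phi(-ac/2)+o(1),\qquad\mathbb E\,\hat p(S_\theta)=\Phi(ac/2)+o(1).$$

For $\|\theta\|\le r$, Lemma 1 with $T=\mathbb R^n\setminus S_\theta$ gives $\delta\ge\hat p(S_\theta)-\nu_{\mathbf s,p_\theta}(S_\theta)$. The remaining parameters have probability $o(1)$. Therefore $\delta\ge2\Phi(ac/2)-1-o(1)$. Letting $a\uparrow r$ completes the proof. ∎
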